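\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\usepackage[authoryear]{natbib}
\usepackage[a4paper, total={6in, 9in}]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{\textbf{Remark}}[section]

\title{A sharp exponential lower bound on the maximum bias of efficient density power type estimators under normal regression setups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In normal regression, the minimum density power divergence (DPD) functional is known to resist explosion under any proportion $\epsilon<1/2$ of diffuse outliers, however small its tuning parameter. We determine how weak this protection is, and how far a change of divergence can improve it. We consider linear regression with an intercept and unknown scale. The competitors are all divergences in which the data enter through one average of a smooth increasing function of the model density that is finite at zero. If the coefficients are estimated with efficiency at least $1/(1+\eta)$ at every error scale, then the joint maximum bias of coefficients and scale is at least $\{1-o(1)\}(1-\epsilon)^{-1/2-\sqrt{3/(2\eta)}}$ as $\eta\to0$. For bounded leverages and uniformly bounded contaminating densities, the logarithmic DPD attains this bound, and the DPD exceeds it by the asymptotic factor $(1-\epsilon)e^{\epsilon/(1-\epsilon)}<e/2$. For $d$-variate responses and any fixed efficiency, the maximum bias of the scatter matrix grows at least exponentially in $\sqrt d$ throughout the class. The DPD has exactly this order under additive outliers.
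\end{abstract}

\section{Introduction}
Minimum divergence estimation is most convenient when the divergence can be estimated by a sample average, so that no density estimate is needed. The best known example is the density power divergence (DPD) of \cite{basu1998}. Others are the logarithmic DPD (LDPD), or $\gamma$-divergence \citep{jones2001,fujisawa2008}, the bridge divergences \citep{kuchibhotla2019}, the H\"older divergences \citep{kanamori2014} and the separable Bregman divergences. \cite{ghosh2013} carried the minimum DPD functional (MDPDF) over to independent non-homogeneous (INH) observations, and hence to regression with a fixed design.

The global robustness of these methods has mostly been measured by the asymptotic breakdown point (ABP). \cite{roy2023} gave lower bounds on the ABP that do not involve the dimension. \cite{jana2025} treated the INH setup. For normal regression with diffuse contamination, they obtained an explosion ABP of $1/2$ for every tuning parameter $\alpha\in(0,1]$. Since then, \cite{ghosh2026} have treated regression neural networks, and \cite{roy2026} have found the best trade-off between variance and ABP within the generalized alpha-beta family. The efficiency of the MDPDF tends to one as $\alpha\to0$, so protection against explosion appears to cost nothing. Yet in the computations of \cite{jana2025}, the fit at $\alpha=0.05$ is lost at about $13\%$ contamination, after which the fitted scale traces a half circle.

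The quantity that reconciles these findings is the maximum bias \citep{martin1989}. Let the efficiency be at least $1/(1+\eta)$ at every error scale. Our class of divergences, defined in Section \ref{sec:div}, contains those named above under mild conditions on their generators. We prove the following for a fixed $\epsilon<1/2$.
\begin{enumerate}[label=(\roman*)]
\item As $\eta\to0$, a shifted normal contamination inflates the scale fitted by any member of the class by a factor of at least $\{1-o(1)\}(1-\epsilon)^{-\sqrt{3/(2\eta)}}$. A corresponding bound holds for the whole parameter.
\item For bounded leverages and bounded contaminating densities, these bounds are exact, including the leading constant. The LDPD attains them, and the DPD misses them by an explicit factor below $e/2$.
\item With $d$-variate responses and fixed $\eta$, the least possible inflation under additive outliers is $\exp\{\Theta(\sqrt d)\}$.
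\end{enumerate}
We also derive the half circle, and the point at which the MDPDF jumps onto it, in the limit $\alpha\to0$.

The closest earlier result known to us is Theorem 4.1 of \cite{berrendero2007}. It gives the maximum bias of a constrained M-estimate with Gaussian covariates, in a formula that is exponential in a tuning constant. \cite{hossjer1992} bounded the efficiency of all high breakdown S-estimates, and \cite{rocke1996} showed that standard S-estimates lose the ability to reject outliers in high dimensions. Our class is a subclass of the composite scores of \cite{kanamori2014}. They observed that H\"older scores with the same exponent share one entropy and have the $\gamma$-score as their lower envelope. Lemma \ref{lem:compare} develops this idea without any invariance, using a chain of small comparisons of the kind familiar from revealed preference theory. The lemma shows that being a divergence forces a particular ordering of densities. We then show that high efficiency makes this ordering very insensitive to scale.\\

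\noindent\textbf{Organization of the paper}: Section \ref{sec:prelim} defines the divergences and the maximum bias. Section \ref{sec:main} states the lower bound and its sharpness. Section \ref{sec:app} treats contamination from the model family and multivariate responses. Section \ref{sec:num} compares the theory with the numerical findings of \cite{jana2025}, and Section \ref{sec:conc} concludes. Proofs and the verification of the assumptions are in Appendices \ref{app:proofs} and \ref{app:verify}. We write $\phi_\sigma$ for the $\mathcal N(0,\sigma^2)$ density, $M_f=\int f^{1+\alpha}$, and $a\sim b$ when $a/b\to1$.

\section{Preliminary concepts}\label{sec:prelim}
\subsection{Single-average divergences and their functionals}\label{sec:div}
Let $\mathcal D$ be the set of finite mixtures of nonsingular normal densities on $\mathbb R^d$. We take $d=1$ except in Section \ref{sec:multi}. For a distribution $G$ and $f\in\mathcal D$, consider a score
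\begin{equation}\label{eq:score}
S(G,f)=\Psi\left(\int U(f)\,dG,\ f\right).
\end{equation}
We call $S(g,f)-S(g,g)$ a \emph{single-average divergence} if the following conditions hold.
\begin{enumerate}[label=(D\arabic*), ref=(D\arabic*)]
\item\label{D1} $U$ is continuous on $[0,\infty)$, with $U(0)=0$ and a continuous positive derivative on $(0,\infty)$. For each $f\in\mathcal D$, $\Psi(\cdot,f)$ is a strictly decreasing real function on $(0,\infty)$.
\item\label{D2} $S(g,g)\le S(g,f)$ for all $f,g\in\mathcal D$.
\end{enumerate}
The dependence of $\Psi$ on $f$ is arbitrary. We assume neither continuity of $\Psi$ nor equivariance. Any finite value of $U(0)$ can be absorbed in $\Psi$, but $U=\ln$ is excluded. The DPD and the LDPD both have $U(x)=x^\alpha$, and their scores are
\[
M_f-\left(1+\frac1\alpha\right)\int f^\alpha dG
\qquad\text{and}\qquad
\ln M_f-\left(1+\frac1\alpha\right)\ln\int f^\alpha dG .
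\]

We model independent responses by $y_i\sim\mathcal N(\bm x_i^T\bm\beta,\sigma^2)$, $i=1,\dots,n$. The design is fixed, has full rank and contains an intercept. Let $R_{\bm\beta}$ be the average over $i$ of the actual distributions of $y_i-\bm x_i^T\bm\beta$. The minimum divergence functional is any global minimizer $(\widehat{\bm\beta},\widehat\sigma)$ of $S(R_{\bm\beta},\phi_\sigma)$. For the DPD, this is the MDPDF of \cite{ghosh2013} and \cite{jana2025}.

\subsection{Efficiency and maximum bias}\label{sec:bias}
For a given scale, the sample version of $\widehat{\bm\beta}$ maximizes $\sum_iU\{\phi_\sigma(y_i-\bm x_i^T\bm\beta)\}$, whatever $\Psi$ may be. It is thus an M-estimator. In dimension $d$, let $c$ be the maximum of the error density and let $\bm Z\sim\mathcal N(\bm0,\bm I_d)$. The score function and the usual ratio of its asymptotic variance to that of least squares are
\[
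\bm\psi_c(\bm z)=\bm z\,c\,e^{-\|\bm z\|^2/2}\,U'\big(c\,e^{-\|\bm z\|^2/2}\big),
\qquad
V(c)=\frac{d\,E\|\bm\psi_c(\bm Z)\|^2}{\{E\,\bm Z^T\bm\psi_c(\bm Z)\}^2}.
\]
We take $1/V(c)$ as the definition of efficiency. The error scale is unknown, so we require efficiency at every scale.
\begin{enumerate}[label=(D3), ref=(D3)]
\item\label{D3} $V(c)\le1+\eta$ for all $c>0$.
\end{enumerate}
For $U(x)=x^\alpha$, the ratio does not depend on $c$ and equals
\begin{equation}\label{eq:eta}
1+\eta(\alpha)=\left\{1-\frac{\alpha^2}{(1+\alpha)^2}\right\}^{-(d+2)/2}.
\end{equation}

Following the INH contamination model, $y_i$ has distribution $(1-\epsilon)\mathcal N(\bm x_i^T\bm\beta_0,\sigma_0^2)+\epsilon K_i$, where $\epsilon\in(0,1/2)$ is fixed. Point masses make the DPD scale implode once $\epsilon>\alpha(1+\alpha)^{-3/2}$ \citep{basu1998}, and \cite{jana2025} exclude them by an integrability condition. In the same spirit, we fix $C\ge(2\pi)^{-1/2}$ and allow all $K_i$ with densities bounded by $C/\sigma_0$. Put $\|\bm b\|_X^2=n^{-1}\sum_i(\bm x_i^T\bm b)^2$, and define
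\[
B_\sigma=\sup\frac{|\widehat\sigma-\sigma_0|}{\sigma_0},\qquad
B_\beta=\sup\frac{\|\widehat{\bm\beta}-\bm\beta_0\|_X}{\sigma_0},\qquad
B=\sup\frac{\{\|\widehat{\bm\beta}-\bm\beta_0\|_X^2+(\widehat\sigma-\sigma_0)^2\}^{1/2}}{\sigma_0}.
\]
The suprema run over the allowed contaminations and all global minimizers. They are set to $\infty$ if the minimum is not attained for some allowed contamination.

\section{Maximum bias analysis under the INH setup}\label{sec:main}
All the results of this section are expressed through
\[
b_\eta=(1-\epsilon)^{-\sqrt{3/(2\eta)}}.
\]
The first theorem is the lower bound. It is proved in Appendix \ref{app:lower}.

\begin{theorem}\label{th:lower}
Fix $\epsilon\in(0,1/2)$. Under Assumptions \ref{D1}--\ref{D3}, as $\eta\to0$,
\[
B_\sigma\ge\{1-o(1)\}\,b_\eta,\qquad B\ge\{1-o(1)\}\,\frac{b_\eta}{\sqrt{1-\epsilon}}.
\]
If $U$ is a power function, then also $B_\beta\ge\{1-o(1)\}\sqrt{\epsilon/(1-\epsilon)}\;b_\eta$. The $o(1)$ terms are uniform over the divergence, the design and $(\bm\beta_0,\sigma_0)$.
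\end{theorem}

The proof uses only the contamination $K_i=\mathcal N(\bm x_i^T\bm\beta_0+\sigma_0D,\sigma_0^2)$, with one shift $D$ for all divergences. The bounds therefore hold for every contamination class that contains shifts of the model. For the matching upper bounds, we need a condition on the design.
\begin{enumerate}[label=(X), ref=(X)]
\item\label{X} $\max_i|\bm x_i^T\bm b|\le\kappa\|\bm b\|_X$ for all $\bm b$. Equivalently, all leverages are at most $\kappa^2/n$.
\end{enumerate}
This holds with $\kappa$ free of $n$ if the covariates are bounded and $n^{-1}\sum_i\bm x_i\bm x_i^T$ has a nonsingular limit. The next theorem is proved in Appendix \ref{app:upper}.

\begin{theorem}\label{th:upper}
Fix $\epsilon\in(0,1/2)$, $C$ and $\kappa$, and let $\eta=\eta(\alpha)$. As $\alpha\to0$, uniformly over $n$ and over designs satisfying Assumption \ref{X},
\[
B_\sigma\sim A\,b_\eta,\qquad B_\beta\sim A\,b_\eta\sqrt{\frac{\epsilon}{1-\epsilon}},\qquad B\sim\frac{A\,b_\eta}{\sqrt{1-\epsilon}},
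\]
where $A=1$ for the LDPD and $A=(1-\epsilon)e^{\epsilon/(1-\epsilon)}$ for the DPD.
\end{theorem}

Combining the two theorems solves the minimax problem.

\begin{corollary}\label{cor:minimax}
For fixed $\epsilon\in(0,1/2)$ and $C$, and designs satisfying Assumption \ref{X} with fixed $\kappa$, the infimum of $B$ over all divergences satisfying \ref{D1}--\ref{D3} is
\[
\{1+o(1)\}\,(1-\epsilon)^{-\frac12-\sqrt{3/(2\eta)}}\qquad\text{as }\eta\to0 .
\]
The LDPD is asymptotically minimax. The ratio of the maximum bias of the MDPDF to this infimum tends to $(1-\epsilon)e^{\epsilon/(1-\epsilon)}$, which lies in $(1,e/2)$.
\end{corollary}

\begin{remark}
By \eqref{eq:eta}, $\sqrt{3/(2\eta(\alpha))}=1/\alpha+1+O(\alpha)$. For the MDPDF, therefore,
\begin{equation}\label{eq:salpha}
B_\sigma\sim s_\alpha:=(1-\epsilon)^{-1/\alpha}e^{\epsilon/(1-\epsilon)}.
\end{equation}
The bias is finite, in agreement with an ABP of $1/2$. However, $s_\alpha$ is already about $320$ at $\alpha=0.1$ and $\epsilon=0.4$, and halving $\alpha$ roughly squares it.
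\end{remark}

\section{Applications to fixed-design regression setups}\label{sec:app}
\subsection{Contamination from the model family}
In the normal regression examples of \cite{jana2025}, the outliers follow a second regression model. The following theorem describes the MDPDF in the linear case. It is proved in Appendix \ref{app:circle}.

\begin{theorem}\label{th:circle}
Fix the design, $\epsilon\in(0,1/2)$, $\sigma_0,\sigma_*>0$, and $\bm v$ with $\|\bm v\|_X=1$ and $\bm x_i^T\bm v\ne0$ for all $i$. Let $K_i=\mathcal N(\bm x_i^T(\bm\beta_0+\sigma_0D\bm v),\sigma_*^2)$ and $s=D\sqrt{\epsilon(1-\epsilon)}$. As $\alpha\to0$ and $D\to\infty$, the MDPDF behaves as follows.
\begin{enumerate}[label=(\roman*)]
\item If $\liminf s/s_\alpha>1$, then $(\widehat{\bm\beta},\widehat\sigma)\to(\bm\beta_0,\sigma_0)$.
\item If $\limsup s/s_\alpha<1$, then $(\widehat{\bm\beta}-\bm\beta_0)/(\sigma_0D)\to\epsilon\bm v$ and $\widehat\sigma/(\sigma_0D)\to\sqrt{\epsilon(1-\epsilon)}$.
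\end{enumerate}
\end{theorem}

The limits in (ii) are those of least squares, and $\epsilon\mapsto\sqrt{\epsilon(1-\epsilon)}$ is the equation of the half circle. So the global minimizer does not reject the outliers until they are exponentially far away. The change occurs at
\begin{equation}\label{eq:jump}
D\sqrt{\epsilon(1-\epsilon)}=(1-\epsilon)^{-1/\alpha}e^{\epsilon/(1-\epsilon)}.
\end{equation}

\subsection{Regression with multivariate responses}\label{sec:multi}
Now model $\bm y_i\in\mathbb R^d$ by $\mathcal N(\bm\beta^T\bm x_i,\bm\Sigma)$, with a coefficient matrix $\bm\beta$ and an unrestricted $\bm\Sigma$. The functional minimizes \eqref{eq:score} at $G=R_{\bm\beta}$, with $f$ the $\mathcal N(\bm0,\bm\Sigma)$ density. We allow \emph{additive outliers}: $K_i$ is the distribution of a clean response plus an arbitrary independent random vector. Let $B_\Sigma$ be the supremum of the square root of the largest eigenvalue of $\bm\Sigma_0^{-1}\widehat{\bm\Sigma}$, with the same conventions as before. Here the bias becomes large even when the efficiency is fixed. The proof is in Appendix \ref{app:multi}.

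\begin{theorem}\label{th:multi}
Fix $\epsilon\in(0,1/2)$ and $\eta>0$.
\begin{enumerate}[label=(\roman*)]
\item For all $d\ge d_0(\epsilon,\eta)$, every divergence satisfying \ref{D1}--\ref{D3} has
\[
B_\Sigma\ge\frac1{40d}\,(1-\epsilon)^{-\sqrt{(d+2)/(2\eta)}}.
\]
\item For every $d$ and $\alpha\in(0,1]$, the MDPDF has $B_\Sigma\le2\{1-(1+\alpha)\epsilon\}^{-1/\alpha}$. If $\alpha$ is chosen so that $\eta(\alpha)=\eta$, then, as $d\to\infty$,
\[
B_\Sigma\le(1-\epsilon)^{-\{1+o(1)\}\sqrt{d/\{2\ln(1+\eta)\}}}.
\]
\end{enumerate}
\end{theorem}

At $95\%$ efficiency, the two exponents differ asymptotically by less than $1.5\%$. Thus a dimension-free ABP, as in \cite{roy2023}, cannot be strengthened to a bias bound that is even polynomial in $d$, for any single-average divergence with a prescribed efficiency.

\section{Comparison with the reported numerical studies}\label{sec:num}
Table \ref{tab} compares the larger root of \eqref{eq:jump} in $(0,1/2)$ with the jumps reported for small $\alpha$ in Examples 4.1 and 4.2 of \cite{jana2025}. We take $D$ to be the root mean square distance between the two regression functions, divided by $\sigma_0$. In the linear example, it is computed from the covariate distribution, since the sampled design is not listed. The comparison is only illustrative: Theorem \ref{th:circle} is asymptotic and does not cover the nonlinear Michaelis--Menten model.

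\begin{table}[h]
\centering
\begin{tabular}{lcccc}
\hline
Model & $D$ & $\alpha$ & Root of \eqref{eq:jump} & Reported jump\\
\hline
Linear & 56.7 & 0.05 & 0.13 & 0.13\\
Linear & 56.7 & 0.10 & 0.25 & 0.24\\
Michaelis--Menten & 26.3 & 0.05 & 0.09 & 0.10\\
Michaelis--Menten & 26.3 & 0.10 & 0.19 & 0.19\\
\hline
\end{tabular}
\caption{Contamination proportions at which the MDPDF leaves the true parameter.}\label{tab}
\end{table}

\section{Conclusion}\label{sec:conc}
At high efficiency, the explosion ABP of $1/2$ of the MDPDF comes with an exponentially large maximum bias. Under the conditions of Corollary \ref{cor:minimax}, no single-average divergence of the same efficiency can reduce the joint bias, asymptotically, by a factor greater than $e/2$. A substantial improvement has to come from outside this framework. Our bounds do not cover estimators with a preliminary scale, such as MM-estimators \citep{yohai1987}, selected local minimizers, criteria built from several averages, or generators with $U(0)=-\infty$. Two questions remain open: whether the bound on $B_\beta$ alone holds when $U$ is not a power, and what the exact exponent in Theorem \ref{th:multi} is.

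\appendix
\section*{Appendix}
\section{Proof of the results}\label{app:proofs}
A linear change of units preserves \ref{D1}--\ref{D3}, since it only replaces $U(x)$ by $U(cx)$ and changes $\Psi$. We therefore take $\bm\beta_0=\bm0$ and $\sigma_0=1$, or $\bm\Sigma_0=\bm I_d$. Throughout, $\ell=-\ln(1-\epsilon)\in(0,\ln2)$.

\subsection{Three lemmas}
Put $\Lambda(x)=\int_0^xU$ and $J(q)=\int\Lambda(q)$. The functional $J$ is convex, and $J(q)\le\int qU(q)$. The first lemma eliminates $\Psi$ from the problem.

\begin{lemma}\label{lem:compare}
Assume \ref{D1} and \ref{D2}. Let $f,g,h\in\mathcal D$ and $q=\theta g$ with $0<\theta\le1$. Suppose that the distributions $G$ and $G'$ satisfy
\[
\int U(f)\,dG\le\int qU(f),\qquad \int U(h)\,dG'\ge\int hU(h).
\]
If $J(q)<J(h)$, then $S(G',h)<S(G,f)$.
\end{lemma}
\begin{proof}
Let $\varphi_L$ be the $\mathcal N(\bm0,L^2\bm I_d)$ density and $g_0=q+(1-\theta)\varphi_L\in\mathcal D$. By bounded convergence, $0\le J(g_0)-J(q)\le\int\varphi_LU(g_0)\to0$ as $L\to\infty$. Fix $L$ such that $J(g_0)<J(h)$. The assumptions give $S(G,f)\ge S(g_0,f)\ge S(g_0,g_0)$ and $S(G',h)\le S(h,h)$. It remains to show that $S(h,h)<S(g_0,g_0)$.

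For $u\in[0,1]$ and $r>0$, put $g_u=(1-u)g_0+uh$ and $g_{u,r}(\bm y)=rg_u(r^{1/d}\bm y)\in\mathcal D$. The function $J(g_{u,r})=r^{-1}\int\Lambda(rg_u)$ is continuously differentiable in $(u,r)$. Its $r$-derivative is positive, because $xU(x)>\Lambda(x)$ for $x>0$. For each $u$, its range is $(0,U(\infty))$. By the implicit function theorem, there is a continuously differentiable $r(u)$, with $r(0)=r(1)=1$, such that $h_u=g_{u,r(u)}$ satisfies
\[
J(h_u)=(1-u)J(g_0)+uJ(h).
\]
The function $\chi(u,v)=\int(\partial_vh_v)U(h_u)$ is continuous on $[0,1]^2$, and $\chi(u,u)=J(h)-J(g_0)>0$. Hence, for some integer $N$, we have $\chi>0$ whenever $|u-v|\le1/N$. For $v=u+1/N$, this gives $\int h_vU(h_u)>\int h_uU(h_u)$, and so
\[
S(h_v,h_v)\le S(h_v,h_u)<S(h_u,h_u).
\]
Applying this at $u=0,1/N,\dots,1-1/N$ completes the proof.
\end{proof}

Next we draw the consequences of efficiency. Let $\Gamma_j$ be a gamma variable with shape $j$, unit scale and density $p_j$. Set $k=d/2+1$ and
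\[
W(t)=U(e^t),\qquad w=W',\qquad F(t)=EW(t-\Gamma_k),\qquad m(t)=F'(t)=Ew(t-\Gamma_k).
\]
The function $m$ is positive and continuous, since $p_k$ is bounded and continuous and $w$ is integrable on left half-lines. Let $f$ be a normal density with maximum $e^t$. Under $f$, the variable $\ln f$ is distributed as $t-\Gamma_{k-1}$. Also, $\Lambda(x)=xEW(\ln x-\Gamma_1)$ and $F(t)=\int_{-\infty}^te^{x-t}EW(x-\Gamma_{k-1})\,dx$. It follows that
\begin{equation}\label{eq:JF}
J(\theta f)=\theta F(t+\ln\theta),\qquad \int fU(f)=F(t)+m(t).
\end{equation}
We shall use the abbreviations
\[
\lambda=\sqrt{\eta/k},\qquad \gamma=\frac{\lambda}{1-\lambda},\qquad \gamma'=\frac{\gamma}{1-2\lambda^2},\qquad t_\sigma=-\frac d2\ln(2\pi)-\ln\sigma .
\]

\begin{lemma}\label{lem:eff}
Assume \ref{D1}, \ref{D3} and $\lambda\le1/3$.
\begin{enumerate}[label=(\alph*)]
\item $|\ln m(t+x)-\ln m(t)|\le\gamma(|x|+2)$ for all $t$ and $x$.
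\item If $t\ge t_-+\lambda^{-3}$, then $m(t)\le\gamma'\{F(t)-F(t_-)\}$. In particular, $m\le\gamma'F$. Moreover,
\begin{equation}\label{eq:key}
(1-\epsilon)F(t)+\epsilon F(t_-)<F(t')
\end{equation}
whenever $t_-+\lambda^{-3}\le t'\le t<t'+\ell(1/\lambda-1-2\lambda)$.
\item If $d=1$, then $|W(t+x)-W(t)-xm(t)|\le C_0\lambda(1+|x|)^2e^{\gamma|x|}m(t)$ for all $t$ and $x$, where $C_0$ is an absolute constant.
\end{enumerate}
\end{lemma}
\begin{proof}
Weighting the law of $\|\bm Z\|^2/2$ by $\|\bm Z\|^2/d$ gives the law of $\Gamma_k$. So \ref{D3} says that $\operatorname{Var}w(t-\Gamma_k)\le\eta\,m(t)^2$ for all $t$. Let $\bar m(t)=Ew(t-\Gamma_{k+1})=\int_{-\infty}^te^{x-t}m(x)\,dx$. Since $p_{k+1}(x)=xp_k(x)/k$, the covariance of $\Gamma_k$ and $w(t-\Gamma_k)$ is $k\{\bar m(t)-m(t)\}$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:ode}
|\bar m'|=|m-\bar m|\le\lambda m .
\end{equation}
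Thus $|(\ln\bar m)'|\le\gamma$ and $1-\lambda\le\bar m/m\le1+\lambda$, which imply (a).

For (b), suppose first that $\bar m(x)\le2\lambda^2\bar m(t)$ for some $x\in[t_-,t]$. Then \eqref{eq:ode} gives $\int_x^tm\ge(1-2\lambda^2)\bar m(t)/\lambda$. If there is no such $x$, then $\int_{t_-}^tm\ge\lambda^{-3}\cdot2\lambda^2\bar m(t)/(1+\lambda)\ge\bar m(t)/\lambda$. In both cases the first claim follows from $\bar m\ge(1-\lambda)m$. Integrating it gives
\[
F(t)-F(t_-)\le e^{\gamma'(t-t')}\{F(t')-F(t_-)\}.
\]
This implies \eqref{eq:key}, because $1/\gamma'\ge1/\lambda-1-2\lambda$.

For (c), the Cauchy--Schwarz inequality gives, for every $u$,
\[
\int_{u-1}^u|w-m(u)|\le\sqrt\eta\,m(u)\left(\int_0^1\frac1{p_{3/2}}\right)^{1/2},
\]
and the last integral is finite. Cover the segment between $t$ and $t+x$ by at most $1+|x|$ such intervals, with $|u-t|\le|x|$. On each of them, (a) gives $|m(u)/m(t)-1|\le\gamma(|x|+2)e^{\gamma(|x|+2)}$. Summing proves (c).
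\end{proof}

For $d=1$, part (c) gives $F(t)=W(t)-m(t)\{3/2+O(\lambda)\}$. It also gives
\begin{equation}\label{eq:expand}
EW(t+\xi)=F(t)+m(t)\{3/2+E\xi+O(\lambda)\}\qquad(\lambda\to0),
\end{equation}
uniformly in $U$, in $t$, and in random variables $\xi$ with $Ee^{|\xi|/L}\le2$, for any fixed $L$. The last lemma bounds the contribution of a component that is fitted badly.

\begin{lemma}\label{lem:far}
Assume \ref{D1} and \ref{D3}. Suppose that $d=1$ and $\lambda$ is sufficiently small, or that $k\ge25(1+\eta)$. Then, for normal densities $f$ and $g$,
\begin{equation}\label{eq:root}
\int gU(f)\le F\left(2\ln\int g\sqrt f+d+10\right).
\end{equation}
If $g$ is $\mathcal N(\bm\mu,\bm I_d)$ and $f$ is $\mathcal N(\bm0,\bm\Sigma)$, with $\bm\Sigma\preceq\rho^2\bm I_d$ and $\rho\ge1$, then
\begin{equation}\label{eq:far}
\int gU(f)\le F\left(t_1+d+12-\frac{\|\bm\mu\|^2}{8\rho^2}\right).
\end{equation}
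\end{lemma}
\begin{proof}
We first show that $W(t-2k)\le F(t)$ for all $t$. For $d=1$, this follows from \eqref{eq:expand} with $\xi=-3$. For large $k$, note that $P(\Gamma_k\le x)\ge xp_k(x)/k$ for all $x>0$, and that $P(\Gamma_k>x)\le2p_k(x)\le xp_k(x)/k$ for $x\ge2k$. Therefore
\begin{align*}
F(t)-W(t-2k)&=\int_0^{2k}w(t-x)P(\Gamma_k\le x)\,dx-\int_{2k}^\infty w(t-x)P(\Gamma_k>x)\,dx\\
&\ge\bar m(t)-\frac2kE\left[\Gamma_kw(t-\Gamma_k);\ \Gamma_k>2k\right]
\ge m(t)\left\{1-\lambda-4\sqrt{\frac{1+\eta}k}\right\}\ge0 .
\end{align*}
Here we used the Cauchy--Schwarz inequality and $E[\Gamma_k^2;\ \Gamma_k>2k]\le4\operatorname{Var}\Gamma_k=4k$.

Since $\gamma\le1/2$, Lemma \ref{lem:eff}(a) gives $F(t+x)\le F(t)+2m(t)e^{1+x/2}$ for all real $x$, and also $F(t+1)\ge F(t)+e^{-3/2}m(t)$. Hence
\[
U(f)\le F(\ln f+2k)\le F(t)+2m(t)e^{1+k-t/2}\sqrt f .
\]
Choose $t=2\ln\int g\sqrt f+2k+7$ and integrate against $g$. The result is at most $F(t)+2e^{-5/2}m(t)\le F(t+1)$, which is \eqref{eq:root}.

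Finally, split $\mathbb R^d$ at the hyperplane midway between $\bm0$ and $\bm\mu$, and apply the Cauchy--Schwarz inequality on each half. This gives $\int\sqrt{gf}\le2\exp\{-\|\bm\mu\|^2/(16\rho^2)\}$. Since $g\le e^{t_1}$, \eqref{eq:far} follows.
\end{proof}

\subsection{Proof of Theorem \ref{th:lower}}\label{app:lower}
Here $\lambda=\sqrt{2\eta/3}\to0$ and $b_\eta=e^{\ell/\lambda}$. Fix $\delta\in(0,1/4)$ and put
\[
s=e^{-3\delta}b_\eta,\qquad s'=e^{\delta^2}s,\qquad D=s/\sqrt{\epsilon(1-\epsilon)}\ge2s .
\]
Let every response be distributed as $Y\sim(1-\epsilon)\mathcal N(0,1)+\epsilon\mathcal N(D,1)$. Define $\zeta(\Delta,\sigma)=EU\{\phi_\sigma(Y-\Delta)\}$. All error terms below depend only on $\epsilon$, $\delta$ and $\lambda$.\\

\noindent\textbf{Step 1: reduction to a location problem.}
The first argument of $\Psi$ is $n^{-1}\sum_i\zeta(\bm x_i^T\bm\beta,\sigma)$. Since the model has an intercept, each fitted value of a minimizer maximizes $\zeta(\cdot,\widehat\sigma)$. The level sets of $U(\phi_\sigma)$ are symmetric intervals. So the contribution of either normal component to $\zeta$ is strictly decreasing in its distance from $\Delta$, and all maximizers lie in $[0,D]$.

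Write $r=s/\sigma$. Uniformly for $\Delta\in[0,D]$ and $r$ in a compact subset of $(0,\infty)$, \eqref{eq:expand} gives
\begin{align}
\zeta(\Delta,\sigma)&=F(t_s)+m(t_s)\left\{\frac32+\ln r-\frac{r^2}2-\frac{(\Delta-\epsilon D)^2}{2\sigma^2}+o(1)\right\},\label{eq:zeta}\\
\int\phi_\sigma U(\phi_\sigma)&=F(t_s)+m(t_s)\{1+\ln r+o(1)\}.\label{eq:self}
\end{align}

\noindent\textbf{Step 2: a test that excludes a scale.}
By \eqref{eq:zeta} and \eqref{eq:self}, $\zeta(\epsilon D,s')\ge\int\phi_{s'}U(\phi_{s'})$ for small $\lambda$. We may thus apply Lemma \ref{lem:compare} with $h=\phi_{s'}$ and with $G'$ the law of $Y-\epsilon D$. Note that
\[
J(h)=F(t_{s'})=F(t_s)-m(t_s)\{\delta^2+o(1)\}.
\]
Given $\sigma\le s$ and a bound $\bar z\ge\sup_\Delta\zeta(\Delta,\sigma)$, put $\theta=\bar z/\{F(t_\sigma)+m(t_\sigma)\}$. Take $f=\phi_\sigma$ and $q=\theta\phi_\sigma$ in the lemma. It shows that no minimizer has scale $\sigma$ if
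\begin{equation}\label{eq:test}
\theta\le1\qquad\text{and}\qquad J(\theta\phi_\sigma)<F(t_{s'}).
\end{equation}
By \eqref{eq:JF}, $J(\theta\phi_\sigma)=\bar z-\theta\{m(t_\sigma)+F(t_\sigma)-F(t_\sigma+\ln\theta)\}$. In particular, $\bar z<F(t_{s'})$ is sufficient for \eqref{eq:test}. For $\theta\in[1/3,1]$, Lemma \ref{lem:eff}(a) gives the finer formula
\begin{equation}\label{eq:fine}
J(\theta\phi_\sigma)=\bar z-m(t_\sigma)\{\theta(1-\ln\theta)+o(1)\}.
\end{equation}

\noindent\textbf{Step 3: every $\sigma\le e^{-\delta}s$ is excluded.}
Choose $r_0>2$ such that $3/2+\ln r-\epsilon r^2/4\le-1$ for all $r\ge r_0$.

\emph{Case 1: $e^\delta\le r\le r_0$.} By \eqref{eq:zeta}, we can take $\bar z=F(t_s)+m(t_s)\{3/2+\ln r-r^2/2+o(1)\}$. Then $\theta<1$ by \eqref{eq:self}, and $\theta\to1$ because $m\le\gamma'F$. By \eqref{eq:fine},
\[
J(\theta\phi_\sigma)=F(t_s)-m(t_s)\{(r^2-1)/2-\ln r+o(1)\}.
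\]
Since $(r^2-1)/2-\ln r\ge(e^{2\delta}-1)/2-\delta>\delta^2$, condition \eqref{eq:test} holds.

\emph{Case 2: $r_0\le r\le\lambda^{-2}$.} For every $\Delta$, one component is centered at distance at least $D/2\ge s$ from $\Delta$. Hence $P(|Y-\Delta|\ge s)\ge\epsilon/2$. With $x=\min\{r^2/2,\lambda^{-1/3}\}$, Lemma \ref{lem:eff}(c) gives
\[
\zeta(\Delta,\sigma)\le\left(1-\frac\epsilon2\right)W(t_\sigma)+\frac\epsilon2W(t_\sigma-x)
=F(t_s)+m(t_s)\left\{\frac32+\ln r-\frac{\epsilon x}2+O(\lambda^{1/3})\right\}.
\]
The expression in braces is at most $-1+o(1)$, so this bound is below $F(t_{s'})$.

\emph{Case 3: $\sigma\le\lambda^2s$.} Put $t_-=t_1-2\lambda^{-3}$. We have $(t_1-\ell+\delta)-t_{s'}=\ell/\lambda-\ell-2\delta+\delta^2$. So, for small $\lambda$, \eqref{eq:key} gives
\begin{equation}\label{eq:goal}
(1-\epsilon)F(t_1-\ell+\delta)+\epsilon F(t_-)<F(t_{s'}).
\end{equation}
Apply \eqref{eq:far} with $\rho=\lambda^2s$. Under the component farther from $\Delta$, the mean of $U\{\phi_\sigma(Y-\Delta)\}$ is at most $F(t_1+13-\lambda^{-4}/8)\le F(t_-)$. Under the other component, it is at most $z_0=\int\phi_1U(\phi_\sigma)$. For any $\bar z_0\ge\max\{z_0,F(t_-)\}$, we can therefore take
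\[
\bar z=(1-\epsilon)\bar z_0+\epsilon F(t_-).
\]
The integral $\int\phi_1\sqrt{\phi_\sigma}$ tends to zero as $\sigma\to0$ and as $\sigma\to\infty$. By \eqref{eq:root}, there is an absolute constant $L$ such that $z_0\le F(t_1-1)$ for $\sigma\notin[1/L,L]$. For these $\sigma$, \eqref{eq:goal} gives $\bar z<F(t_{s'})$.

For $\sigma\in[1/L,L]$, write $m_1=m(t_1)$. By \eqref{eq:expand},
\[
z_0=F(t_1)+m_1\{3/2-\ln\sigma-1/(2\sigma^2)+o(1)\},
\]
so we can take $\bar z_0=F(t_1)+m_1\{1+o(1)\}$. Then
\[
\theta=\frac{F(t_1)-\epsilon\{F(t_1)-F(t_-)\}+O(m_1)}{F(t_1)+O(m_1)} .
\]
Lemma \ref{lem:eff}(b) gives $m_1=o\{F(t_1)-F(t_-)\}$, and hence $1-\epsilon-o(1)\le\theta<1$. The function $\theta(1-\ln\theta)$ is increasing on $(0,1]$, so \eqref{eq:fine} yields
\[
J(\theta\phi_\sigma)\le(1-\epsilon)\big[F(t_1)-m_1\{\ell+o(1)\}\big]+\epsilon F(t_-)\le(1-\epsilon)F(t_1-\ell+\delta)+\epsilon F(t_-).
\]
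Together with \eqref{eq:goal}, this proves \eqref{eq:test}.\\

\noindent\textbf{Step 4: the bias.}
We have shown that every minimizer has $\widehat\sigma>e^{-\delta}s=e^{-4\delta}b_\eta$. If $\widehat\sigma>2s$, the joint bias exceeds $2s-1>s/\sqrt{1-\epsilon}$. Otherwise \eqref{eq:zeta} applies, and every fitted value equals $\epsilon D+o(s)$. Since $\epsilon D=s\sqrt{\epsilon/(1-\epsilon)}$, the joint bias is then at least $\{e^{-\delta}-o(1)\}s/\sqrt{1-\epsilon}$.

If $U(x)=x^\alpha$, then $\alpha\to0$ by \eqref{eq:eta}. Put $E_\sigma(x)=\exp\{-\alpha x^2/(2\sigma^2+2\alpha)\}$. A maximizer of $\zeta(\cdot,\sigma)$ satisfies
\[
(1-\epsilon)\Delta E_\sigma(\Delta)=\epsilon(D-\Delta)E_\sigma(D-\Delta).
\]
Both exponentials tend to one, uniformly for $\sigma>e^{-\delta}s$. So every fitted value is $\epsilon D+o(s)$, whatever the size of $\widehat\sigma$. Since $\delta$ is arbitrary, the theorem follows.

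\subsection{Proof of Theorem \ref{th:upper}}\label{app:upper}
The lower bounds for the LDPD follow from Theorem \ref{th:lower}. For the DPD, a common shift reduces every design to the location problem, as in Step 1 above. Theorem \ref{th:circle}(ii) then gives the lower bounds, on taking $n=1$, $\sigma_*=1$, and $s/s_\alpha$ equal to any constant below one. The proof of that theorem uses only the notation and Steps 1 and 2 below. It remains to prove the upper bounds.

Let $u$ be a residual drawn from $R_{\bm\beta}$ and divided by $\sigma$. Put $\omega=e^{-\alpha u^2/2}$, $z=E\omega$ and $\Delta_i=\bm x_i^T\bm\beta$. Both functionals maximize
\[
H(\bm\beta,\sigma)=\sigma^{-a}(z-c),\qquad
(a,c)=\begin{cases}\big(\alpha,\ \alpha(1+\alpha)^{-3/2}\big)&\text{for the DPD},\\ \big(\alpha/(1+\alpha),\ 0\big)&\text{for the LDPD}.\end{cases}
\]
For a residual component $\mathcal N(\mu,\tau^2)$, the mean weight and the $\omega$-weighted law of $u$ are
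\begin{equation}\label{eq:tilt}
\left(1+\frac{\alpha\tau^2}{\sigma^2}\right)^{-1/2}\exp\left\{-\frac{\alpha\mu^2}{2(\sigma^2+\alpha\tau^2)}\right\}
\qquad\text{and}\qquad
\mathcal N\left(\frac{\mu\sigma}{\sigma^2+\alpha\tau^2},\frac{\tau^2}{\sigma^2+\alpha\tau^2}\right).
\end{equation}

\noindent\textbf{Step 1: existence and a crude bound.}
For small $\alpha$,
\begin{equation}\label{eq:true}
H(\bm0,1)\ge(1-\epsilon)(1+\alpha)^{-1/2}-c>1/2 .
\end{equation}
On the set $\{H\ge1/2\}$, we have $\sigma^a/2\le z\le\min\{1,C\sigma\sqrt{2\pi/\alpha}\}$. For small $\alpha$, this gives $\alpha\le\sigma\le2^{1/a}$ and $z\ge1/3$.

By Assumption \ref{X}, if $\bm\beta\ne\bm0$, then a proportion at least $3/(4\kappa^2)$ of the indices have $|\Delta_i|>\|\bm\beta\|_X/2$. Suppose that $H(\bm\beta,\sigma)\ge1/2$ and $\|\bm\beta\|_X>2\sigma/\alpha^2$. We compare this point with $(\bm0,\sigma/\alpha^3)$.
\begin{itemize}
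\item If $|\Delta_i|>\sigma/\alpha^2$, which is at least $1/\alpha$, the mean weight of observation $i$ is at most $\epsilon+o(1)$ at the old point. It is at least $1-\epsilon-o(1)$ at the new point.
\item For any other $i$, the weight of each response $y$ decreases by at most $o(1)$. Indeed, the new weight is at least $e^{-2\alpha^3}$ if $|y|\le2\sigma/\alpha^2$, and the old weight is at most $e^{-1/(2\alpha^3)}$ otherwise.
\end{itemize}
So $z$ increases by at least $3(1-2\epsilon)/(4\kappa^2)-o(1)$, while $\sigma^{-a}$ is multiplied by $\alpha^{3a}\to1$. Hence $H$ strictly increases. By compactness, the maximum is attained, and every maximizer satisfies
\begin{equation}\label{eq:crude}
\|\bm\beta\|_X\le2\sigma/\alpha^2 .
\end{equation}

\noindent\textbf{Step 2: the scale.}
At a maximizer, differentiation in $\sigma$ gives
\begin{equation}\label{eq:scale}
\nu:=\frac{E(\omega u^2)}z=\frac a\alpha\left(1-\frac cz\right),\qquad\text{so that }\nu<1\text{ and }\nu\to1 .
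\end{equation}
Jensen's inequality under the weighted law gives $1/z=E(\omega e^{\alpha u^2/2})/z\ge e^{\alpha\nu/2}$. By \eqref{eq:true},
\begin{equation}\label{eq:sigma}
\sigma^a\le\frac{z-c}{(1-\epsilon)(1+\alpha)^{-1/2}-c}\le\frac{1-\alpha/2-c+o(\alpha)}{(1-\epsilon)(1-\alpha/2)-c+o(\alpha)} .
\end{equation}
Thus $\ln\sigma\le\ell/\alpha+\epsilon/(1-\epsilon)+o(1)$ for the DPD, and $\ln\sigma\le\ell/\alpha+\ell+o(1)$ for the LDPD. In both cases, $\sigma\le\{1+o(1)\}Ab_\eta$.\\

\noindent\textbf{Step 3: the coefficients.}
It suffices to consider sequences of designs, contaminations and maximizers along which $z$ converges. If the limit is below one, \eqref{eq:sigma} shows that $\sigma/b_\eta$ is exponentially small in $1/\alpha$. Then $\|\bm\beta\|_X=o(b_\eta)$ by \eqref{eq:crude}.

Suppose that $z\to1$, and put $x=\|\bm\beta\|_X/\sigma$. The mean weights of the clean components tend to one on average. By \eqref{eq:tilt} and the proportion bound in Step 1, we get $\alpha/\sigma^2\to0$ and $\alpha x^2\to0$. By Assumption \ref{X}, these weights then tend to one uniformly in $i$. The $i$-th clean component therefore has
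\[
E(\omega u)=-\{1+o(1)\}\Delta_i/\sigma,\qquad E(\omega u^2)\ge\{1-o(1)\}\Delta_i^2/\sigma^2 .
\]
Now use, in turn, stationarity in the direction $\bm\beta$, the Cauchy--Schwarz inequality with $\omega\le1$, and \eqref{eq:scale}:
\begin{align*}
\{1-\epsilon+o(1)\}x^2&=\frac\epsilon n\sum_i\frac{\Delta_i}\sigma E_{K_i}(\omega u)
\le\sqrt\epsilon\,x\left\{\frac\epsilon n\sum_iE_{K_i}(\omega u^2)\right\}^{1/2}\\
&\le\sqrt\epsilon\,x\left[1-\{1-\epsilon-o(1)\}x^2\right]^{1/2}.
\end{align*}
It follows that $x^2\le\epsilon/(1-\epsilon)+o(1)$. With Step 2, this gives the upper bounds on $B_\beta$ and $B$.

\subsection{Proof of Theorem \ref{th:circle}}\label{app:circle}
We keep the notation of Appendix \ref{app:upper}. Its Steps 1 and 2 apply with suitable fixed $C$ and $\kappa$. The MDPDF minimizes $Q=\ln\sigma-\alpha^{-1}\ln(z-c)$, where $c\sim\alpha$. At the point $(\epsilon D\bm v,s)$, we have $Eu^2\to1$ and $z\ge1-\alpha Eu^2/2$. This and \eqref{eq:true} show that every minimizer satisfies
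\begin{equation}\label{eq:Q}
Q\le\ln\min\{s,s_\alpha\}+3/2+o(1).
\end{equation}

The residual distribution has $2n$ normal components. By \eqref{eq:tilt} and $\nu<1$, the scale $\sigma$ is bounded away from zero. Hence \eqref{eq:true} gives $z\ge1-\epsilon-o(1)$. Pass to a subsequence along which $|\mu|/\sigma$ converges in $[0,\infty]$ for each component mean $\mu$. Call a component \emph{retained} if its limit is finite. The mean weight of a retained component tends to one. The mean weight of any other component tends to zero, by \eqref{eq:tilt} and $E(\omega u^2)\le1$. Thus $z$ tends to the total mass of the retained components.

\emph{Case 1: both components of some observation are retained.} Then $D/\sigma$ is bounded. So \eqref{eq:Q} forces $z\to1$, and all components are retained. By \eqref{eq:tilt}, the estimating equation for $\bm\beta$ becomes $n^{-1}\sum_i\bm x_i\bm x_i^T(\epsilon D\bm v-\bm\beta)=o(\sigma)$. Equation \eqref{eq:scale} then gives $s^2/\sigma^2\to1$. These are the limits in (ii). Moreover, $Eu^2\to1$ and $Eu^4$ is bounded, so $z=1-\alpha/2+o(\alpha)$ and $Q=\ln s+3/2+o(1)$. By \eqref{eq:Q}, this case requires $s\le\{1+o(1)\}s_\alpha$.

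\emph{Case 2: at most one component of each observation is retained.} Since $z\ge1-\epsilon-o(1)$ and $\epsilon<1/2$, exactly the clean components are retained, and $z\to1-\epsilon$. By \eqref{eq:Q}, $\alpha\ln(s/\sigma)\ge\ell-o(1)$. The outlying components therefore have mean weights $o(\alpha)$. Expanding the clean weights gives
\[
Q=\ln s_\alpha+1+\ln\sigma+\frac{1+\|\bm\beta\|_X^2}{2\sigma^2}+o(1).
\]
The function $\ln\sigma+1/(2\sigma^2)$ has the unique minimum $1/2$ at $\sigma=1$, and it diverges at $0$ and $\infty$. So \eqref{eq:Q} gives $\sigma\to1$, $\bm\beta\to\bm0$ and $s_\alpha\le\{1+o(1)\}s$.

Under the hypothesis of (i), only Case 2 can occur along a subsequence. Under that of (ii), only Case 1 can occur. This proves the theorem.

\subsection{Proof of Theorem \ref{th:multi}}\label{app:multi}
\textbf{Part (i).} Here $\lambda=\sqrt{2\eta/(d+2)}$. Put
\[
s=e^{\ell/\lambda}/4,\qquad D=s/10,\qquad \rho=D/d,\qquad t_-=t_1-d^2/40 .
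\]
Both $d\ln\rho$ and $\lambda^{-3}$ are $O(d^{3/2})$. For large $d$, we thus have $\rho\ge1$, $t_1-d\ln\rho\ge t_-$ and $t_s\ge t_-+\lambda^{-3}$. Let every response have distribution $G'=(1-\epsilon)\mathcal N(\bm0,\bm I_d)+\epsilon\mathcal N(D\bm e_1,\bm I_d)$, where $\bm e_1$ is the first unit vector.

Let $h$ be the centered normal density with covariance $\operatorname{diag}(s^2,1,\dots,1)$, so that $J(h)=F(t_s)$. We claim that, under $G'$, $|Y_1|$ is stochastically smaller than $s|Z|$, where $Z$ is standard normal. For $x\le2D$,
\[
P(|Y_1|\le x)\ge0.34\min\{x,1\}\ge0.8x/s\ge P(s|Z|\le x).
\]
For $x\ge2D$, we have $P(|Y_1|>x)\le P(|Z|>x/2)\le P(s|Z|>x)$. This proves the claim. The other coordinates are independent standard normal under both $G'$ and $h$, so $\int U(h)\,dG'\ge\int hU(h)$.

Now consider any fit with $\bm\Sigma\preceq\rho^2\bm I_d$, and let $f$ be the $\mathcal N(\bm0,\bm\Sigma)$ density. Choose the observation at which the mean of $U(f)$ is largest. One of its two residual components, with mass $p\ge\epsilon$, is centered at distance at least $D/2$ from the origin. By \eqref{eq:far}, the mean of $U(f)$ under it is at most $F(t_1+d+12-d^2/32)\le F(t_-)$. Let $g$ be the density of the other component, and put
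\[
\theta=F(t_-)\Big/\int fU(f),\qquad q=(1-p)g+p\,\theta f .
\]
By \eqref{eq:JF}, $\int fU(f)\ge F(t_1-d\ln\rho)\ge F(t_-)$, so $\theta\le1$. By construction, $\int U(f)\,dR_{\bm\beta}\le\int qU(f)$. Convexity of $J$ and the bound $J(\theta f)\le\theta\int fU(f)$ give
\[
J(q)\le(1-p)F(t_1)+pF(t_-)\le(1-\epsilon)F(t_1)+\epsilon F(t_-)<F(t_s).
\]
The last inequality is \eqref{eq:key}. It applies because $t_1-t_s=\ell/\lambda-\ln4$ and $\ell(1+2\lambda)<\ln4$. By Lemma \ref{lem:compare}, the fit is not a minimizer. Hence $B_\Sigma\ge\rho$, as claimed.\\

\noindent\textbf{Part (ii).} Let $\phi$ be the standard normal density on $\mathbb R^d$ and $z=\int f^\alpha dR_{\bm\beta}$. The MDPDF maximizes $(1+\alpha)z-\alpha M_f$. At the true parameter, this is at least $\{1-(1+\alpha)\epsilon\}M_\phi>0$. Under additive outliers, $z\le z_0:=\int\phi f^\alpha$, since a convolution of centered Gaussian functions is largest at the origin. Let $\sigma_j^2$ be the eigenvalues of $\bm\Sigma$. Since $(1+\alpha)x-\alpha\le x^{1+\alpha}$ for $x\ge0$, every fit at least as good as the true parameter satisfies
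\[
1-(1+\alpha)\epsilon\le\frac{z_0^{1+\alpha}}{M_f^\alpha M_\phi}=\prod_{j=1}^d\sigma_j^{-\alpha}\left(\frac{1+\alpha}{1+\alpha/\sigma_j^2}\right)^{(1+\alpha)/2}.
\]
By H\"older's inequality in one dimension, each factor is at most one. So each factor is at least $1-(1+\alpha)\epsilon$. This keeps $\bm\Sigma$ in a compact set of nonsingular matrices. It also gives the stated bound, because $(1+\alpha)^{(1+\alpha)/(2\alpha)}\le2$ for $\alpha\le1$.

To see that the maximum is attained, take a maximizing sequence along which $\bm\Sigma$ converges and each fitted vector either converges or tends to infinity. Observations of the second kind contribute zero to $z$ in the limit. The range of a linear map is closed, so some finite $\bm\beta$ reproduces the limits of the first kind. This $\bm\beta$ attains the supremum. Finally, \eqref{eq:eta} gives $\alpha\sim\sqrt{2\ln(1+\eta)/d}$, which yields the last assertion.

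\section{Verification of assumptions for specific divergences}\label{app:verify}
\subsection{Divergences based on a power of the density}
Let $U(x)=x^\alpha$ and $z=\int f^\alpha dG$. When $G$ has density $g$, H\"older's inequality gives $z^{1+\alpha}\le M_f^\alpha M_g$.

First consider $S=\varphi(M_f)-(1+1/\alpha)\varphi(z)$, where $x\mapsto\varphi(e^x)$ is strictly increasing and convex. This form covers the DPD, the LDPD and the bridge divergences. It also covers the generalized alpha-beta divergences of \cite{roy2026} with $\alpha>0$ and $\beta=1$, which need no smoothing. We have $(1+\alpha)\varphi(z)\le\alpha\varphi(M_f)+\varphi(M_g)$, and hence $S(g,f)\ge-\varphi(M_g)/\alpha=S(g,g)$.

The H\"older scores of \cite{kanamori2014} are $S=M_f\,\varphi(z/M_f)$, with $\varphi(1)=-1$ and $\varphi(x)\ge-x^{1+\alpha}$. They satisfy \ref{D1} when $\varphi$ is strictly decreasing, and $S(g,f)\ge-z^{1+\alpha}/M_f^\alpha\ge-M_g=S(g,g)$. In both families, \ref{D3} holds exactly when $\eta(\alpha)\le\eta$.

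\subsection{Separable Bregman divergences}
Suppose that the convex generator $\Lambda$ has a continuous positive second derivative on $(0,\infty)$ and a finite right derivative at zero. Subtracting an affine function does not change the divergence, so we may assume $\Lambda(0)=\Lambda'(0)=0$. With $U=\Lambda'$, the score is
\[
S(G,f)=\int\{fU(f)-\Lambda(f)\}-\int U(f)\,dG .
\]
It satisfies \ref{D1}, and \ref{D2} follows from the convexity of $\Lambda$.

\end{document}
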